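# What the coupling Markov chain extracts from noisy data: a limit law and over-fitting thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which concept is returned by the coupling Markov chain of the VKF method. We consider tables whose entries are independent, with probabilities bounded away from 0 and 1, and whose numbers $k$ of objects and $n$ of attributes grow at the same rate. The smaller side of the returned concept then has size bounded in probability. For Bernoulli($p$) entries, the output is asymptotically a mixture of two explicit samplers, which choose a few objects or a few attributes uniformly at random. The first sampler over-fits. The chain switches between them at $k=n$, in a window of order $n/\ln n$. Adding the negations of all attributes replaces this threshold by two, at $k/n=w+1/w$ and $k/n=2w$, where $w=\max(p,1-p)/\min(p,1-p)$. Strictly between them, the returned extent is empty with probability tending to 1. For all these tables we also determine the order of the trajectory length in probability.

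**Keywords**

formal concept, coupling Markov chain, random context, over-fitting, dichotomic scaling, length of trajectory

## 1. Introduction

In the JSM-method of V.K. Finn [1], hypotheses about the causes of a property are similarities of training examples. S.O. Kuznetsov [2] expressed them in the language of Formal Concept Analysis [3]. There may be exponentially many such hypotheses, and some of them are accidental similarities of a few objects. D.V. Vinogradov [4] studied these "phantom" concepts, which are regarded as a form of over-fitting.

Vinogradov's VKF method [5] samples concepts instead of listing them. Two random walks start at the bottom and the top of the concept lattice and make the same moves. The concept at which they meet is returned. The mean meeting time was bounded for Boolean algebras and linear orders in [6]. The paper [7] gives a polynomial bound when the $n$ attributes are supplemented by their negations and there are $k\ge 2n$ objects. It closes by reporting experiments of L.A. Yakimova in which the method, combined with a counterexample test, hardly over-fits.

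This suggests a question: *where do the two walks meet, and do the negations change the answer?* We know of no earlier study of it beyond Boolean algebras, for which [8] analyses over-fitting with uniformly distributed concepts. Stationarity does not answer it, because a forward coupling stopped at coalescence is biased in general, as Propp and Wilson [9] point out. This distinguishes the chain from the Metropolis sampler of Boley, Gärtner and Grosskreutz [10], whose target law is prescribed. Counting does not answer it either. Random contexts have superpolynomially many concepts (Sakurai [11]), almost all of which have both sides of logarithmic size (Bodini [12]). We shall see that the chain almost never returns one of those.

We answer the question for independent entries with arbitrary probabilities in $[\delta,1-\delta]$, when $k$ and $n$ are of the same order. Theorem 1 shows that a run has essentially three possible endings and describes the output of each. Theorem 2 gives three explicit rates that control the ending and the length of the trajectory. For Bernoulli entries this yields the thresholds stated in the abstract (Corollaries 1 and 2). In particular, the assumption $k\ge2n$ of [7] marks exactly the over-fitting threshold for unbiased attributes, while at density $0.1$ the threshold is $18n$. Corollary 3 gives a polynomial bound, without negations, for any table with sides of the same order after a random perturbation of constant rate. This is smoothed analysis in the sense of Spielman and Teng [13].

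Our picture of two long-lived phases, one for each side of a bipartite graph, is familiar from the work of Dyer, Frieze and Jerrum [14] on independent sets. Here we need the rates at which the phases are left and the state in which the walks then meet.

## 2. Background

### 2.1. Concepts and Close-by-One operations

Let $(G,M,I)$ be a formal context. We call the elements of $G\sqcup M$ **letters**, and $G$ and $M$ the two **sides**. A letter **deletes** a letter of the opposite side if they are not incident. The symbol $U$ always denotes a subset of a specified side, and $U'$ is the set of opposite letters incident with all of $U$. The set $U$ is **closed** if $U''=U$.

A **concept** is a pair $(A,B)$ with $A'=B$ and $B'=A$, where $A\subseteq G$ is its extent and $B\subseteq M$ its intent. Concepts are ordered by inclusion of extents, from $\bot=(M',M)$ to $\top=(G,G')$. The following operations preserve this order:
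$$CbO((A,B),g)=((A\cup\{g\})'',B\cap\{g\}'),\qquad CbO((A,B),m)=(A\cap\{m\}',(B\cup\{m\})'').$$

### 2.2. The coupling Markov chain

**Algorithm 1** ([5]). Draw independent uniform letters $x_1,x_2,\dots$. Start the lower walk $(A_t,B_t)$ at $\bot$ and the upper walk $(C_t,D_t)$ at $\top$. At step $t$ apply $CbO(\cdot,x_t)$ to both. At the first time $T$ at which they coincide, return $(A_T,B_T)$.

We always have $A_t\subseteq C_t$ and $D_t\subseteq B_t$. In proofs we let the walks continue after time $T$.

### 2.3. Noisy contexts

Fix $\delta\in(0,1/2]$. In a **plain noisy context** the events $gIm$ are independent, with probabilities $p_{gm}=p_{mg}\in[\delta,1-\delta]$. A **dichotomized noisy context** is obtained from a plain one by adding the negation $\neg m$ of each attribute, so that $p_{g,\neg m}=1-p_{gm}$. In both cases $M$ is the full attribute set used by the algorithm. Any $s$ specified entries are all equal to 1 with probability at most $(1-\delta)^s$.

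Throughout, $N=|G|+|M|\to\infty$ and $|G|,|M|\ge\delta N$. Implied constants depend only on $\delta$, and $N$ is taken sufficiently large. The probability $\mathbb P$ refers to the context and the letters together, and $\mathbb P_I$ is conditional on the context. "With high probability" (w.h.p.) means with probability $1-o(1)$. Put
$$L=\ln N,\qquad \ell=\lceil(\ln L)^2\rceil,\qquad K=\lceil\sqrt L\,\rceil,\qquad \varepsilon=\frac1{2\ln(1/\delta)}<1 .$$

Define
$$\mu(U)=\sum_{x}\prod_{u\in U}p_{ux},$$
where $x$ runs over the side opposite to $U$. Adding a new letter to $U$ multiplies $\mu(U)$ by a factor in $[\delta,1-\delta]$. Hence
$$\mu(U)\le Ne^{-\delta|U|},\qquad\text{and}\qquad \mu(U)\ge\delta\sqrt N\ \text{ if }|U|\le\varepsilon L. \tag{1}$$

Call $U$ **consistent** unless it contains an attribute together with its negation. An inconsistent set has $U'=\emptyset$. For consistent $U$, the size $|U'|$ is a sum of independent indicators with mean $\mu(U)$. For a nonempty set of objects in a dichotomized context, one takes one indicator per pair $\{m,\neg m\}$.

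Let $R_\downarrow$ be the set of attributes drawn before the first object, and $R_\uparrow$ the set of objects drawn before the first attribute. The three rates are
$$\rho_\downarrow=\mathbb P[\mu(R_\downarrow)\le L],\qquad \rho_\uparrow=\mathbb P[\mu(R_\uparrow)\le L],\qquad \rho_\times=\begin{cases}0&\text{(plain)},\\ 1/N&\text{(dichotomized)},\end{cases}$$
and $\rho$ is their sum. By (1), both $\rho_\downarrow$ and $\rho_\uparrow$ lie between $(\delta/2)^{\lceil L/\delta\rceil}$ and $(1-\delta)^{\varepsilon L}$. Thus $\rho\le N^{-\Omega(1)}$, and we can fix a constant $a$ with $\rho\ge N^{1-a}$. Put $b=2(a+2)/\delta$.

## 3. Technical Tools

The **ideal thinning** of $U$ is obtained by choosing a uniform opposite letter $x$ and then keeping each $u\in U$ independently with probability $p_{ux}$.

**Lemma 1.** *W.h.p. a noisy context is **regular**, meaning that it has the following properties.*

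- (R1) *If $U$ is consistent and $\mu(U)\ge L^3$, then $\big||U'|-\mu(U)\big|\le L^{-1/4}\mu(U)$.*
- (R2) *If $U$ is consistent, $|U|\le2K$, and $x$ is a uniform opposite letter, then $U\cap\{x\}'$ is within $N^{-1/3}$ of the ideal thinning in total variation.*
- (R3) *Every concept has an extent or an intent of size at most $L^2$.*
- (R4) *$\mathbb P_I[|R_\downarrow'|\le2L]\ge\rho_\downarrow/2$ and $\mathbb P_I[|R_\uparrow'|\le2L]\ge\rho_\uparrow/2$.*

*Proof.* By (1), property (R1) concerns $e^{O(L^2)}$ sets. By Chernoff's bound each fails with probability at most $2e^{-L^{5/2}/3}$.

For (R2), the expected frequency of each value of $U\cap\{x\}'$ is its ideal probability. By Hoeffding's inequality a deviation above $N^{-2/5}$ has probability $e^{-\Omega(N^{1/5})}$. There are $N^{O(K)}$ sets, each with at most $4^K=N^{o(1)}$ values.

Property (R3) fails with probability at most $N^{2s}(1-\delta)^{s^2}$, where $s=\lceil L^2\rceil$.

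Finally, a fixed set with $\mu(U)\le L$ has $|U'|>2L$ with probability at most $e^{-L/3}$. Averaging over $R_\downarrow$ or $R_\uparrow$ and applying Markov's inequality gives (R4). □

Regular contexts have four further properties.

- (P1) Each letter is incident with at most a fraction $1-\delta/2$ of the opposite side. A uniform letter therefore deletes it with probability at least $\delta^2/2$.
- (P2) Consistent sets with $\mu(U)\ge L^4$ are closed. This includes all consistent sets of size at most $\varepsilon L$. In particular $M'=G'=\emptyset$.
- (P3) Every $U$ satisfies $|U'|\le2\max(\mu(U),L^3/\delta)$.
- (P4) If $|U'|>L^4$ and $U\cup\{x\}$ is consistent, with $x$ on the side of $U$, then $|(U\cup\{x\})'|>L^3$.

Indeed, (P1) is (R1) for singletons. For (P2), property (R1) shows that adding any new letter to $U$ strictly shrinks $U'$. For (P3) with $U$ consistent, apply (R1) to $U$ or, if $\mu(U)<L^3$, to a subset $U_0$ with $L^3\le\mu(U_0)<L^3/\delta$. For (P4), property (P3) gives $\mu(U)\ge L^4/2$, so (R1) applies to $U\cup\{x\}$.

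**Lemma 2.** *There is a constant $c$ with the following property. Let the context be regular, let $2\le u\le2L^4$, and suppose $|C_t|\le uL$. Then, given the past, with probability at least $u^{-c}$ we have $T\le t+2\ell$ and $|C_s|\le uL$ for $t\le s\le T$. The same holds with $B$ in place of $C$.*

*Proof.* Let $j=\lceil(2/\delta)\ln(4u/\varepsilon)\rceil\le\ell$. With probability at least $\delta^j$ the next $j$ letters are attributes. Given this, (P1) and Markov's inequality show that $|C_{t+j}|\le\varepsilon L/2$ with probability at least $1/2$.

During the following $\ell$ steps, closure adds nothing to either extent, by (P2). So $C_s\setminus A_s$ only loses elements. By (P1) it is empty after these steps, except with probability at most $Le^{-\delta^2\ell/2}=o(1)$. The total probability is at least $\delta^j/4\ge u^{-c}$.

The proof for intents is the same. The only extra failure is drawing the negation of a member of the current intent during the last $\ell$ steps, which has probability $O(\ell L/N)$. □

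Call a time $t<T$ an **alarm** if $\min(|C_t|,|B_t|)\le2L^5$. At most $2\ell$ times satisfy $t<T\le t+2\ell$. Lemma 2 therefore gives, for regular contexts,
$$\mathbb E_I[\text{number of alarms}]\le2\ell(2L^4)^c=L^{O(1)}. \tag{2}$$
Consequently, if each alarm is followed by a failure with conditional probability $L^{-\omega(1)}$, then w.h.p. no such failure occurs.

**Lemma 3.** *For a regular context, $\mathbb E_IT=O(1/\rho)$. In particular $T\le N^a$ w.h.p.*

*Proof.* Cut the sequence of letters after each object. The pieces are independent and identically distributed, with mean length at most $1/\delta$. By (R4), with probability at least $\rho_\downarrow/2$ the attributes of a piece have at most $2L$ common objects. At the end of such a run of attributes, $|C_t|\le2L$.

By Wald's identity this first happens at mean time $O(1/\rho_\downarrow)$. Markov's inequality and Lemma 2 with $u=2$ give $T=O(1/\rho_\downarrow)$ with probability bounded away from zero. Monotonicity of the operations gives $\mathbb P_I[T>s+t]\le\mathbb P_I[T>s]\,\mathbb P_I[T>t]$, so $\mathbb E_IT=O(1/\rho_\downarrow)$. The same argument applies to $\rho_\uparrow$.

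In a dichotomized context, two consecutive letters are complementary with probability at least $\delta/N$. They send both walks to $\bot$, so $\mathbb E_IT\le2N/\delta$. □

We next compare the walks with a process that takes no closures. Let $F_t$ and $H_t$ be the sets of objects and of attributes, respectively, that have been drawn by time $t$ and have not been deleted since their last drawing. By induction $F_t\subseteq A_t$ and $H_t\subseteq D_t$, so $F_t\times H_t\subseteq I$. For $t<T$ the extent $C_t$ is nonempty, and hence $H_t$ is consistent.

**Lemma 4.** *W.h.p. the following hold for all $t\le N^a$.*

1. *All members of $F_t\cup H_t$ occur among the last $L^2$ letters drawn.*
2. *If one of $F_t,H_t$ has more than $\varepsilon L$ elements, then the other has fewer than $\ell$.*
3. *If $U\in\{F_t,H_t\}$ is consistent and $\mu(U)\ge bL$, then $U$ is closed and $U'\not\subseteq F_t\cup H_t$.*

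*Proof.* Fix $t$. Call the last $\min(t,\lfloor L^2\rfloor)$ letters drawn *recent*.

Part 1 is trivial for $t\le L^2$. Otherwise, except with probability $e^{-\Omega(L^2)}$, each side contains at least $\delta L^2/4$ distinct recent letters. An older letter escapes deletion by them with probability $e^{-\Omega(L^2)}$, and we sum over all letters.

Given part 1, a violation of part 2 produces a full rectangle with sides $\ell$ and $\lceil\varepsilon L\rceil$ among the recent letters. This has probability at most
$$2L^{2(\ell+\lceil\varepsilon L\rceil)}e^{-\delta\varepsilon\ell L}=N^{-\omega(1)}.$$

For part 3, let $\tilde U$ consist of the recent members of $U$. It equals $U$ when part 1 holds. Condition on the drawn letters, and expose the rows or columns of the recent opposite letters and of their negations, if any. This determines $\tilde U$. Suppose it is consistent and $\mu(\tilde U)\ge bL$. The exposed letters contribute at most $2L^2(1-\delta)^{|\tilde U|}$ to $\mu(\tilde U)$. This is at most half of $\mu(\tilde U)$: use (1) if $|\tilde U|\le\varepsilon L$, and note that the contribution is $o(1)$ otherwise.

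For $v\notin\tilde U$ on the same side, call an unexposed letter a *witness* if it lies in $\tilde U'$ and deletes $v$. An unexposed opposite letter $x$ is a witness with probability at least $\delta\prod_{u\in\tilde U}p_{ux}$. These events are disjoint within a pair $\{m,\neg m\}$ and are otherwise independent. So $v$ has no witness with probability at most $e^{-\delta bL/2}=N^{-a-2}$. If every $v$ has a witness, then $\tilde U$ is closed and $\tilde U'$ contains a letter that is not recent. A union bound over $v$ and $t$ finishes the proof. □

If $D_{t-1}=H_{t-1}$, then $D_t=H_t''$. Hence, on the event of Lemma 4 and for $t\le N^a$,
$$D_{t-1}=H_{t-1},\quad H_t\text{ consistent},\quad \mu(H_t)\ge bL\quad\Longrightarrow\quad D_t=H_t. \tag{3}$$
The same holds for $A$ and $F$.

Let $\tau_\downarrow$ be the first time with $\mu(H_t)<bL$, and $\tau_\uparrow$ the first time with $\mu(F_t)<bL$. Let $\tau_\times$ be the first time at which $H_t$ is inconsistent. The next lemma shows that, up to a constant factor, nothing reaches these times faster than an uninterrupted run of letters from one side.

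**Lemma 5.** *For each $*\in\{\downarrow,\uparrow,\times\}$ and all $t>0$, $\ \mathbb P[\tau_*\le t]=O(\rho_*t)$.*

*Proof.* Write $k=|G|$ and $r=1-\delta$. Let $\mathcal F$ be a fixed family of attribute sets, closed under supersets. We first show that, for every integer $t$,
$$\mathbb P[H_t\in\mathcal F]=O\big(\mathbb P[R_\downarrow\in\mathcal F]+2^{-\sqrt k}\big). \tag{4}$$

Extend the sequence of letters into the infinite past. This only enlarges $H_t$. The order of the last occurrences before time $t+1$ is a uniform permutation, which we represent by independent uniform *ages* in $[0,1]$. An attribute belongs to the enlarged set $H$ exactly when it is incident with all younger objects.

Condition on the ages of the objects. They cut $[0,1]$ into intervals of lengths $\Delta_0,\dots,\Delta_k$. Each attribute lies in $H$ with probability at most
$$y=\sum_{j=0}^kr^j\Delta_j .$$
Different attributes, or different complementary pairs, behave independently. Both members of a pair lie in $H$ with probability at most $y^2$. Indeed, if $i$ and $j$ objects are younger than the two members, this probability is $0$ when $i,j\ge1$ and is at most $r^{i+j}$ otherwise.

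Put $z=\min(1,y/(1-y))$. Then $y\le z$ and $\min(1,2y)\le1-(1-z)^2$. These inequalities cover all increasing events on a pair. Therefore $H$ is stochastically dominated by the subset of $M$ that contains each attribute independently with probability $z$.

We now compare $z$ with $\Delta_0$. Write $1-y=(1-\Delta_0)V$, where $V=\sum_{j=1}^k(1-r^j)\Theta_j$ and $\Theta$ is uniform on the simplex and independent of $\Delta_0$. We use Feynman's classical formula
$$\mathbb E\Big(\sum_{j=1}^ka_j\Theta_j\Big)^{-k}=\prod_{j=1}^ka_j^{-1}\qquad(a_j>0),$$
which follows by integrating $e^{-\sum a_jv_j}$ over the positive orthant along rays. It gives $\mathbb EV^{-k}\le Q$, where $Q=\prod_{j\ge1}(1-r^j)^{-1}<\infty$. Since $\mathbb P[1-\Delta_0<v]\le v^k$,
$$\mathbb P[z>x]=\mathbb P\Big[1-y<\frac1{1+x}\Big]\le Q(1+x)^{-k}\qquad(0\le x<1).$$
For $x\le k^{-1/2}$ this is at most $4Q(1-x)^k=4Q\,\mathbb P[\Delta_0>x]$. For larger $x$ it is at most $Q2^{-\sqrt k}$.

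Let $\varphi(x)$ be the probability that a subset of $M$ with independent inclusions of probability $x$ lies in $\mathcal F$. The function $\varphi$ is nondecreasing, and $\mathbb P[R_\downarrow\in\mathcal F]=\mathbb E\varphi(\Delta_0)$. Integrating the tail bounds against $d\varphi$ proves (4).

Apply (4) to $\mathcal F=\{U:\mu(U)<bL\}$. When a run of attributes first enters $\mathcal F$, it has $O(L)$ distinct members. With probability bounded away from zero it continues with $\lceil(\ln b)/\delta\rceil$ new attributes, which make $\mu\le L$. Hence $\mathbb P[R_\downarrow\in\mathcal F]=O(\rho_\downarrow)$.

For the family of inconsistent sets in a dichotomized context, $\mathbb P[R_\downarrow\in\mathcal F]\le|M|\,\mathbb E\Delta_0^2=O(1/N)$.

In both cases $2^{-\sqrt k}$ is negligible, and summing over times gives the bounds for $\tau_\downarrow$ and $\tau_\times$. For $\tau_\uparrow$ exchange the sides. Rows are independent in both models, so no pairs arise. □

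## 4. Main result

We first show that, when one walk crosses the lattice, the other is still near its own end.

**Lemma 6.** *W.h.p., for every $s<T$,*
$$|C_s|\le L^4\ \Rightarrow\ |A_s|\le2\ell,\qquad\qquad |B_s|\le L^4\ \Rightarrow\ |D_s|\le2\ell .$$

*Proof.* Let the context be regular. By (R3), every concept has a side of size at most $L^2$. By (P1), a run of $O(\ln L)$ opposite letters empties that side with probability at least $1/2$, and such a run occurs with probability $L^{-O(1)}$. So there is an integer $W=L^{O(1)}$ such that, given the past at any time $t$, the following fails with probability at most $1/N$:

(i) each walk visits $\{\bot,\top\}$ during $(t,t+W]$.

By (P1), the following fails with probability at most $We^{-\delta^2\ell/2}=L^{-\omega(1)}$:

(ii) each letter drawn during $(t,t+W]$ is deleted by one of the $\ell$ letters after it.

By (2), w.h.p. both statements hold at every alarm. Assume this, together with $T\le N^a$ and the event of Lemma 4.

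Call $t<T$ *$H$-critical* if $\mu(H_t)<L^5$, and *$F$-critical* if $\mu(F_t)<L^5$. Critical times are alarms by (P3). At an $H$-critical time, (1) gives $|H_t|>\varepsilon L$, so $|F_t|<\ell$. By (ii),
$$|F_s|\le2\ell\qquad(t\le s\le t+W), \tag{5}$$
and none of these times $s$ is $F$-critical. The dual statement also holds. Hence no interval $[s-W,s]$ contains critical times of both kinds.

Suppose $s<T$ and $[s-W,s]$ contains no $H$-critical time. We claim that $D_s=H_s$. If there is no earlier $H$-critical time, apply (3) from time 0. Otherwise let $t<s-W$ be the last one. By (i), the upper walk is at $\bot$ or $\top$ at some time $v\in(t,s)$. It cannot be at $\bot$, since $v<T$. So $D_v=H_v=\emptyset$, and (3) applies from $v$ to $s$. This proves the claim. Dually, $A_s=F_s$ if the interval contains no $F$-critical time.

Now let $|C_s|\le L^4$. The interval $[s-W,s]$ must contain an $H$-critical time, since otherwise the claim and (R1) would give $|C_s|\ge L^5/2$. It therefore contains no $F$-critical time. Thus $A_s=F_s$, and (5) gives $|A_s|\le2\ell$. The second implication is dual. □

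Let $S$ be the first time $t$ at which either $t=T$ or $\min(|C_t|,|B_t|)\le K$. Define three **endings**:
$$\begin{aligned}
E_\downarrow&=\{|A_S|\le2\ell,\ \ \delta K/2\le|C_S|\le K\},\\
E_\uparrow&=\{|D_S|\le2\ell,\ \ \delta K/2\le|B_S|\le K\},\\
E_\times&=\{|C_{S-1}|>L^4,\ \ C_S=\emptyset\}.
\end{aligned}$$
For regular contexts they are disjoint, by (1) and (R1). On the first two, $S<T$. On the third, the output is $(\emptyset,M)$, and (P4) shows that $x_S$ negates a member of $D_{S-1}$. So $E_\times$ cannot occur in a regular plain context.

**Lemma 7.** *W.h.p. one of the three endings occurs.*

*Proof.* Assume regularity and the conclusion of Lemma 6. By (R3) and the definition of $S$, we have $\min(|C_S|,|B_S|)\le L^2$.

Suppose $|C_S|\le L^2$. If $|C_{S-1}|>L^4$, then $x_S$ is an attribute and, by (P4), the set $D_{S-1}\cup\{x_S\}$ is inconsistent. This gives $E_\times$.

Otherwise $|A_{S-1}|\le2\ell$. Then $|A_S|\le2\ell+1\le K$ by (P2), and $|B_S|>K$ by (R1). The definition of $S$ now gives $|C_S|\le K<|C_{S-1}|$, where in the case $S=T$ we use $C_S=A_S$. Thus $x_S$ is an attribute, and $|A_S|\le2\ell$.

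It remains to bound $|C_S|$ from below. At each alarm $t$ with $|C_t|>K$, fix $K$ objects of $C_t$. By (R2) and Chernoff's bound, the next letter is an attribute that keeps fewer than $\delta K/2$ of them with probability at most $e^{-\delta K/8}+N^{-1/3}=L^{-\omega(1)}$. By (2), w.h.p. this never happens. Since $S-1$ is an alarm, $E_\downarrow$ follows.

The case $|B_S|\le L^2$ is dual and gives $E_\uparrow$. Here (P4) excludes $|B_{S-1}|>L^4$. Property (P2) is applicable because $B_S$, being an intent other than $M$, is consistent. □

By Markov's inequality, w.h.p. the context is such that the three endings have total $\mathbb P_I$-probability $1-o(1)$.

Let $\xi(\lambda,p)$ be a sum of independent geometric variables on $\{0,1,\dots\}$ with means $\lambda p,\lambda p^2,\lambda p^3,\dots$. Thus
$$\mathbb E\,z^{\xi(\lambda,p)}=\prod_{i\ge1}\frac1{1+\lambda p^i(1-z)},\qquad \mathbb E\,\xi(\lambda,p)=\frac{\lambda p}{1-p}.$$
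Let $p_-$ and $p_+$ be the least and the greatest of the numbers $p_{gm}$.

**Theorem 1.** *Consider a regular noisy context, plain or dichotomized, and put $\lambda=|G|/|M|$. Uniformly in $j$ and in the context,*
$$\mathbb P[\xi(\lambda,p_-)\ge j]-o(1)\ \le\ \mathbb P_I\big[|A_T|\ge j\ \big|\ E_\downarrow\big]\ \le\ \mathbb P[\xi(\lambda,p_+)\ge j]+o(1).$$
*If $p_{gm}$ does not depend on $g$, then the law of $A_T$ given $E_\downarrow$ is within $o(1)$, in total variation, of a law that is uniform on the subsets of each size.*

*Given $E_\uparrow$, the same statements hold for $B_T$, with $1/\lambda$ in place of $\lambda$ and $m$ in place of $g$. Consequently $\min(|A_T|,|B_T|)$ is bounded in probability under $\mathbb P$.*

*Proof.* Condition on a history up to time $S$ that lies in $E_\downarrow$. During the next $\ell$ steps both extents have at most $K+\ell\le2K$ elements, and by (P2) closure adds nothing to them.

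Introduce an ideal process of tokens. Initially there is one token for each member of $C_S$. Each drawn object creates a new token labelled by that object. Each drawn attribute $m$ keeps every token labelled $g$ independently with probability $p_{gm}$. Repeated labels within $\ell$ steps have probability $O(\ell K/N)$. By (R2), the two processes can therefore be coupled to agree for $\ell$ steps, except with probability $O(\ell K/N+\ell N^{-1/3})$.

Let $J$ be the number of attributes needed to remove all the initial tokens of $C_S\setminus A_S$. While the processes agree, the walks meet exactly at the $J$th attribute. Put $J_0=\lfloor\varepsilon\ln K\rfloor$. The following three statements hold w.h.p.

- The $J$th attribute arrives within $\ell$ steps. The failure probability is at most $K(1-\delta^2)^\ell$.
- We have $J>J_0$. Given the attributes, each of at least $\delta K/3$ tokens survives $J_0$ of them independently, with probability at least $\delta^{J_0}\ge K^{-1/2}$.
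- The tokens of $A_S$ are gone after $J_0$ attributes. The failure probability is at most $2\ell(1-\delta)^{J_0}=o(1)$.

So w.h.p. $A_T$ is the set of labels of the new tokens present just after the $J$th attribute.

The new tokens arrive in blocks, one before each attribute. The block sizes are independent geometric variables of mean $\lambda$. The variable $J$ depends only on the identities of the attributes and on the coins of the initial tokens. The blocks are independent of all of these. A token of the $i$th block from the end must survive $i$ attributes, which has conditional probability between $p_-^i$ and $p_+^i$.

Thinning a geometric variable of mean $\lambda$ with probability $\pi$ gives a geometric variable of mean $\lambda\pi$. This proves both inequalities, since the missing terms with $i>J_0$ have total mean $o(1)$.

If $p_{gm}$ does not depend on $g$, then the labels of the new tokens are independent of their survival. This gives uniformity.

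The proof for $E_\uparrow$ is dual. There we also exclude complementary labels, at a further cost $O(\ell K/N)$. The last assertion follows from Lemma 7. □

The endings have opposite consequences for prediction. On $E_\downarrow$, property (R1) shows that w.h.p. the hypothesis $B_T$ has at least $\delta^{|A_T|+1}N/2$ attributes. A new noisy object satisfies it with probability at most $(1-\delta)^{|B_T|}$. This is the sense in which the run **over-fits**. On $E_\uparrow$ the hypothesis is w.h.p. a short consistent conjunction, possibly empty, which a new object satisfies with probability at least $\delta^{|B_T|}$.

**Theorem 2.** *For noisy contexts the following hold.*

1. *The trajectory length has order $1/\rho$. Precisely, $\mathbb E_IT=O(1/\rho)$ for every regular context, and $\mathbb P[T\le\eta/\rho]\le O(\eta)+o(1)$ for each fixed $\eta>0$.*
2. *For $*\in\{\downarrow,\uparrow\}$ we have $\mathbb P[E_*]\le O(\sqrt{\rho_*/\rho})+o(1)$. Also $\mathbb P[E_\times]\le O(L\sqrt{\rho_\times/\rho})+o(1)$.*
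3. *For plain contexts and $*\in\{\downarrow,\uparrow\}$ we have $\mathbb P[E_*]\ge\Omega(\rho_*/\rho)-o(1)$.*

*Proof.* (1) The upper bound is Lemma 3. For the lower bound, assume regularity and the event of Lemma 4, and let $t\le N^a$ precede $\tau_\downarrow$, $\tau_\uparrow$ and $\tau_\times$. By (3), $A_t=F_t$ and $D_t=H_t$. By part 3 of Lemma 4, $C_t=H_t'\ne F_t$. Hence $t<T$, and Lemma 5 gives the bound.

(2) On $E_\downarrow$ we have, w.h.p., $|D_S|=|C_S'|\ge\delta\sqrt N/2>L^2\ge|H_S|$. Since $S<T$, implication (3) forces $\tau_\downarrow\le S$. By Lemmas 3 and 5, for every $t>0$,
$$\mathbb P[E_\downarrow]\le\mathbb P[\tau_\downarrow\le t]+\mathbb P[T>t]+o(1)\le O\Big(\rho_\downarrow t+\frac1{\rho t}\Big)+o(1).$$
Take $t=(\rho\rho_\downarrow)^{-1/2}$. The bound for $E_\uparrow$ is dual.

For $E_\times$ we may assume that the context is dichotomized. If $|C_s|>L^4$, then $|D_s|\le L^2$ by (R3). The next letter negates a member of $D_s$ with probability at most $L^2/N$. So the same estimate applies with $L^2\rho_\times$ in place of $\rho_\downarrow$.

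(3) For $1\le t\le\eta/\rho$, let $\Gamma_t$ be the event that the context is regular, $t<T$, $x_t\in G$ and $|A_t|\le L^2$. The proof of part 1 gives $\mathbb P[\Gamma_t]\ge\delta-O(\eta)-o(1)$. Fix $\eta$ small enough that this is at least $\delta/2$.

Let $\Gamma_t^*\subseteq\Gamma_t$ require two more things. First, the letters $x_{t+1},\dots,x_\sigma$ are attributes with at most $2L$ common objects, for some least $\sigma$. Second, the event of Lemma 2 with $u=2$ occurs from time $\sigma$. By (R4) and Lemma 2, $\mathbb P[\Gamma_t^*]=\Omega(\rho_\downarrow)$. On $\Gamma_t^*$ we have $|A_T|\le L^2$, because either $T\le\sigma$ and $A_T\subseteq A_t$, or $|A_T|\le2L$.

By (1) and (R1), each such run of attributes has more than $\varepsilon L>2\ell$ letters. Runs belonging to different $t$ are disjoint, and each satisfies $t<T\le\sigma+2\ell$. So at most two of the events $\Gamma_t^*$ occur together. Summing over $t$ gives $\mathbb P[|A_T|\le L^2]=\Omega(\rho_\downarrow/\rho)$.

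By Theorem 1 and (R1), the event $E_\uparrow\cap\{|A_T|\le L^2\}$ has probability $o(1)$. Lemma 7 now gives the bound for $E_\downarrow$. The other bound is dual. □

Below, "$T$ has order $f$" is meant in the sense of part 1 of Theorem 2.

**Corollary 1.** *Consider a plain $k\times n$ context with independent Bernoulli($p$) entries, where $p\in(0,1)$ is fixed and $k/n$ is bounded away from $0$ and $\infty$. For w.h.p. every such context, the output law is within $o(1)$, in total variation, of the following mixture:*

- *with weight $\mathbb P_I[E_\downarrow]$, choose $\xi(k/n,p)$ objects uniformly at random and return the concept they generate;*
- *with the remaining weight, do the same with $\xi(n/k,p)$ attributes.*

*The first weight tends to 1 in probability if and only if $(n-k)\frac{\ln n}{n}\to+\infty$. It tends to 0 in probability if and only if this quantity tends to $-\infty$. Moreover, $T$ has order*
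$$\Big(\frac n{\ln n}\Big)^{\gamma},\qquad \gamma=\frac{\ln\big(1+\min(k/n,\,n/k)\big)}{\ln(1/p)} .$$

*Proof.* The mixture comes from Lemma 7 and Theorem 1 with $p_-=p_+=p$.

Put $s=\log_{1/p}(N/L)$. The event $\mu(R_\downarrow)\le L$ says that the first $s+O(1)$ distinct letters are attributes. Hence $\rho_\downarrow\asymp(n/N)^s$, and similarly $\rho_\uparrow\asymp(k/N)^s$. Their ratio has order $(n/k)^s$, and Theorem 2 gives the remaining assertions. □

**Corollary 2.** *Dichotomize the context of Corollary 1. Assume, without loss of generality, that $p\ge q=1-p$. Put $w=p/q$ and let $k/n\to\kappa\in(0,\infty)$. Then w.h.p. the ending is given by the following table.*

| range | ending | returned concept |
|---|---|---|
| $\kappa<w+1/w$ | $E_\downarrow$ | extent of size bounded in probability |
| $w+1/w<\kappa<2w$ | $E_\times$ | $(\emptyset,M)$ |
| $\kappa>2w$ | $E_\uparrow$ | intent of size bounded in probability |

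*Moreover, $T$ has order $\min\{n,(n/\ln n)^\alpha,(n/\ln n)^\beta\}$, where $\alpha>0$ and $\beta$ are defined by*
$$p^{-\alpha}+q^{-\alpha}=2+\frac kn,\qquad \beta=\frac{\ln(1+2n/k)}{\ln(1/p)} .$$

*Proof.* Now $N=k+2n$. A set of $s$ objects has $\mu=n(p^s+q^s)$. As before, this gives $\rho_\uparrow\asymp(L/N)^\beta$.

To compute $\rho_\downarrow$, give weight $p$ to the original attributes and weight $q$ to the negated ones. For a sequence $v$ of these two types, let $\pi(v)$ be the product of its weights. Let $\mathcal V$ consist of the sequences whose product first drops to at most $L/k$ at their last term. They have length $O(L)$, so the first $|v|$ distinct letters have the types $v$ with probability $(1+o(1))(n/N)^{|v|}$. Therefore
$$\rho_\downarrow=(1+o(1))\sum_{v\in\mathcal V}(n/N)^{|v|}.$$
The numbers $\frac nNp^{-\alpha}$ and $\frac nNq^{-\alpha}$ sum to 1, and every infinite sequence of types has exactly one prefix in $\mathcal V$. Hence
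$$\sum_{v\in\mathcal V}(n/N)^{|v|}\pi(v)^{-\alpha}=1 .$$
Since $qL/k<\pi(v)\le L/k$, we obtain $\rho_\downarrow\asymp(L/N)^\alpha$.

Finally, $\alpha<1$ is equivalent to $k/n<w+1/w$, and $\beta<1$ is equivalent to $k/n>2w$. Also $w+1/w\le2w$. So in each range of the table one of $\rho_\downarrow,\rho_\times,\rho_\uparrow$ exceeds the other two by a positive power of $N$. Apply Theorem 2 and Lemma 7. □

**Example 1.** Let the entries have density $0.1$, so that $w=9$, and let $n\to\infty$. Without negations, both $k=5n$ and $k=12n$ lead to short conjunctions. With negations, the run over-fits for $k=5n$ and returns the empty extent for $k=12n$. Short conjunctions come back for $k/n>18$. All these contexts satisfy $2n\le k$.

**Corollary 3.** *Take any context with $|G|,|M|\ge\delta N$, and flip its entries independently with a fixed probability $\nu\in[\delta,1/2]$. Then w.h.p. the resulting context satisfies*
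$$\mathbb E_IT=O\Big((N/\ln N)^{\ln2/\ln(1/(1-\nu))}\Big).$$
*This order is attained when the original table is square and filled with ones.*

*Proof.* All the probabilities $p_{gm}$ are at most $1-\nu$. So any $s=\lceil\log_{1/(1-\nu)}(N/L)\rceil$ distinct letters from the larger side have $\mu\le L$. Hence $\rho\ge(1-o(1))2^{-s}$, and Lemma 3 applies. Sharpness is Corollary 1 with $k=n$ and $p=1-\nu$. □

## 5. Conclusion

On a noisy table with sides of the same order, the coupling Markov chain stops near one end of the concept lattice. For plain Bernoulli tables, its output is asymptotically generated by a few objects or a few attributes chosen at random. When the objects outnumber the attributes by more than the critical window, the chain avoids similarities of few objects, which agrees with the experiments reported in [7]. Negations raise the number of objects needed for this from $n$ to $2wn$. For biased attributes they also create a range of sample sizes in which the returned extent is almost always empty.

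These results are asymptotic and describe a single run. They do not cover the vanishing fraction of exceptional runs, which may matter when many concepts are generated. They also do not cover noise-free planted causes or the counterexample test. The exact mixture weights inside the window of Corollary 1, and the endings at the two thresholds of Corollary 2, remain open.
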